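# Bounded Data Do Not Make Empirical Likelihood Robust: The Limit of the Misspecification-Robust Bootstrap with Auxiliary Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the empirical likelihood estimator that reweights a bounded sample to match $d$ moments of a different population. Beyond an explicit threshold of misspecification, a fixed share of the total weight falls on at most $d$ observations. The estimator is then inconsistent, while its misspecification-robust standard error tends to zero. This holds whenever the auxiliary variables have a density bounded above and below on a convex body. For independent symmetric unimodal auxiliary variables, all but a fraction $1/d!$ of the feasible targets lie beyond the threshold. When the weight falls on a flat face of the support, the limit of the bootstrap of Lee (2016) is described by a linear program on a thinned Poisson process. At a corner, the limiting coverage is a Cantor-type function of the nominal level. If in addition the regression is linear with median-zero errors, the nominal 95% symmetric interval covers with probability at least $3/4$, and the equal-tailed interval with probability at most $17/32$.

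## 1 Introduction

This paper determines how the misspecification-robust standard error and bootstrap of Lee (2016) behave for the empirical likelihood (EL) estimator when the data are bounded but the misspecification is not small. The model is the one behind Lee's application, in which a sample is reweighted to match known moments of a target population (Hellerstein and Imbens, 1999). Three questions arise: (i) Are bounded data enough? (ii) If not, does the robust standard error reveal the problem? (iii) Does the bootstrap?

The first question comes from the condition that Lee calls UBC, taken from Chen, Hong, and Shum (2007). It requires the moment function $g$ to be bounded and $1-\lambda'g$ to be bounded away from zero, where $\lambda$ is the Lagrange multiplier. Lee remarks that bounded data suffice for $\sqrt n$-consistency, and he truncates the errors in his misspecified simulations for this reason. The known negative results fit this view. Schennach (2007) proves that $\sqrt n$-consistency fails for unbounded moment functions, and argues that a few extreme observations receive large weights. Ghosh and Chaudhuri (2019) make this precise for a scalar unbounded moment function, where the largest weight dominates the others but still tends to zero.

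The second half of UBC, however, restricts the degree of misspecification. It is known that the population problem can have a solution with a singular part (Borwein and Lewis, 1993; Honda and Takemura, 2010; for finite sample spaces, Grendár and Špitalský, 2014). This does not settle the behavior of the estimator. If the sample spread the singular mass over a growing number of observations, their outcomes would average out. Theorem 1 shows that the mass falls on at most $d$ observations, with no smoothness or curvature condition on the support. The estimator is therefore consistent if and only if the singular mass is zero. Lee's theorem, which assumes UBC, is not contradicted, but boundedness cannot replace UBC.

The answer to the second question is no. The heavily weighted observations have leverage close to one in the regression that defines the robust variance estimator. Sandwich estimators are known to be biased downward at high leverage (Chesher and Jewitt, 1987). Here the standard error tends to zero although the estimation error is of order one.

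The bootstrap does respond, because a resample omits any given observation with probability close to $1/e$. The same fact underlies its failure for the sample maximum (Bickel and Freedman, 1981). Theorems 2 and 3 give the limit of the bootstrap and the limiting coverage of Lee's confidence intervals (CI's). Limits defined by optimization over a Poisson process appear in Knight (2001, 2010) for linear programming and analytic center estimators of regressions. To my knowledge, neither the robust standard error nor the bootstrap has been analyzed for EL with bounded data when UBC fails.

Section 2 explains the idea. Sections 3 and 4 define the statistics and the bootstrap. Section 5 states the results, Section 6 locates the threshold in examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 Bounded Data without UBC

This section is informal. Let $Z$ be the vector of auxiliary variables minus their target means. In the population, EL uses weights $1/(1-\lambda'Z)$, and $\lambda$ must keep the denominator nonnegative on the support. As the target moves away from the sampled mean, the hyperplane $\{\lambda'z=1\}$ approaches the support.

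In one dimension with a positive density, $E[1/(1-\lambda'Z)]$ diverges as the hyperplane arrives, and every feasible target can be reached. In higher dimensions, the hyperplane usually touches the support in a small set and the expectation stays finite. The weights can then move the mean only so far. The rest of the adjustment requires a point mass where the hyperplane touches.

To see how a sample allocates this mass, move one observation along its ray from the origin. The logarithm of its weight changes at a rate of about $np_i(1-h_i)$, where $p_i$ is its weight and $h_i$ its leverage. Integrating along the ray bounds the expectation of $\sum_ip_i(1-h_i)$ near the hyperplane. The point mass must therefore go to observations with leverage near one. There are at most $d$ of them, because the leverages sum to $d$. This averaging over one parameter resembles the argument of Wegner (1981) for random operators.

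## 3 Estimators and Test Statistics

### 3.1 The estimator and the population problem

The data are $(Y_i,m_i)\in\mathbf R\times\mathbf R^d$, $i\le n$. The target $t$ for the mean of $m_i$ is known. Put $Z_i=m_i-t$ and $g_i(\theta)=(Y_i-\theta,Z_i')'$. The model is misspecified if $EZ\neq0$. The EL multiplier on the first moment is zero at the solution, so
$$
\hat\lambda=\arg\max_\lambda\sum_i\log(1-\lambda'Z_i),\qquad p_i=\frac1{n(1-\hat\lambda'Z_i)},\qquad\hat\theta=\sum_ip_iY_i .
$$

Throughout, $Z$ is bounded and the convex hull $K$ of its support contains the origin in its interior. Such a target is called *feasible*. The set $\Lambda=\{\lambda:\lambda'z\le1\text{ for all }z\in K\}$ is then compact. Let $L(\lambda)=E\log(1-\lambda'Z)$. The following duality statement is of the kind found in the works cited above.

**Proposition 1.** *$L$ has a unique maximizer on $\Lambda$. A point $\lambda_0\in\Lambda$ is the maximizer if and only if $D=1-\lambda_0'Z$ satisfies*
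$$
w:=1-E(1/D)\ge0\quad\text{and}\quad E(Z/D)+wz_0=0\ \text{ for some }z_0\in K. \tag{3.1}
$$
*If $w>0$, then $\lambda_0'z_0=1$.*

Call $w$ the *defect*. Write $D(z)=1-\lambda_0'z$, $D_i=D(Z_i)$, and $\mu=E(Y/D)$. UBC implies $\inf_KD>0$, and hence $w=0$.

### 3.2 Test statistics

Lee's variance estimator $\hat\Sigma_{MR}$ is the $\theta$ entry of $\hat\Gamma^{-1}\hat\Psi\hat\Gamma'^{-1}$. Here $\psi_i$ stacks the first-order conditions for $\theta$ and the multipliers, $\hat\Gamma$ is its average Jacobian, and $\hat\Psi=n^{-1}\sum_i\psi_i\psi_i'$.

In this model the first entry of $\psi_i$ vanishes at the solution. Solving the linear system shows that the $\theta$ entry of $-\hat\Gamma^{-1}\psi_i$ is $np_i(Y_i-\hat\theta-\hat b'Z_i)$, where $\hat b$ attains the minimum in
$$
\hat s^2:=\hat\Sigma_{MR}/n=\min_b\sum_ip_i^2(Y_i-\hat\theta-b'Z_i)^2. \tag{3.2}
$$
The leverages of this regression are $h_i=p_i^2Z_i'(\sum_jp_j^2Z_jZ_j')^{-1}Z_i$.

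For a hypothesized value $\theta_0$, the robust $t$ statistic is $T_{MR}=(\hat\theta-\theta_0)/\hat s$. The asymptotic CI is $\hat\theta\pm z_{\alpha/2}\hat s$, with the standard normal critical value.

The results allow any $\theta_0$. The leading case is $E(Y|Z)=\theta_0+\gamma'Z$. Then $\theta_0$ is the mean of $Y$ in every population with this regression and the target moments, and $\hat\theta$ is conditionally unbiased for it.

## 4 The Misspecification-Robust Bootstrap Procedure

Draw $n$ observations with replacement and compute $\hat\theta^*$ and $\hat s^*$ by the same formulas, without recentering. Set $T^*_{MR}=(\hat\theta^*-\hat\theta)/\hat s^*$. Let $P^*$ denote probability given the sample, and let $z^*_{T,\alpha}$ and $z^*_{|T|,\alpha}$ be the smallest $1-\alpha$ quantiles of $T^*_{MR}$ and $|T^*_{MR}|$ under $P^*$. The symmetric and equal-tailed CI's are
$$
[\hat\theta\pm z^*_{|T|,\alpha}\hat s]\qquad\text{and}\qquad[\hat\theta-z^*_{T,\alpha/2}\hat s,\ \hat\theta-z^*_{T,1-\alpha/2}\hat s].
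$$
The estimators exist with probability tending to one. Otherwise the statistics may be defined arbitrarily.

## 5 Main Results

**Assumption 1.** The $(Y_i,Z_i)$ are iid and bounded, and the target is feasible. The conditional density of $Y$ given $Z$ exists and is bounded by a constant.

**Assumption 2.**

(a) $Z$ has a density that lies between two positive multiples of a density $f_0$, where $f_0$ is nonincreasing along every ray from the origin.

(b) For some $c,r>0$, $P(|Z-z|\le\eta)\ge c\eta^r$ for all $z$ in the support and all $\eta\in(0,1)$.

Assumption 2 holds for every feasible target if the density of $m$ is bounded above and away from zero on a convex body and vanishes outside it. Part (a) also holds for every bounded quasi-concave density $f$ of $Z$, with $f_0$ proportional to $\min\{f,f(0)\}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The set $A_n=\{i:h_i>d/(d+1)\}$ has at most $d$ elements, and the following hold.*

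*(a) $\sum_{i\in A_n}p_i\to_pw$ and $\sum_{i\notin A_n}|p_i-1/(nD_i)|\to_p0$. Consequently,*
$$
\hat\theta=\mu+\sum_{i\in A_n}p_iY_i+o_p(1).
$$

*(b) $\hat s\to_p0$.*

*(c) $\hat\theta$ converges in probability to a constant if and only if $w=0$. If $w>0$, then for every $M<\infty$,*
$$
\sup_{\theta_0\in\mathbf R}P(|T_{MR}|\le M)\to0.
$$

*(d) If $w>0$ and $\alpha<1/e$, then $z^*_{|T|,\alpha}\to_p\infty$.*

**Remark 1.** When $w>0$, the asymptotic CI has limiting coverage zero for any nonrandom definition of the pseudo-true value, even one that varies with $n$. The problem can be detected: by (a), the sum of the $d$ largest implied probabilities is consistent for $w$.

**Remark 2.** Parts (b) and (c) extend to weighted least squares of $Y$ on bounded regressors $W$ that include a constant. Suppose $EWW'$ is nonsingular and $Y$ has a bounded density given $(W,Z)$. With probability tending to one, $\hat B=\sum_ip_iW_iW_i'$ has bounded inverse, because $p_i\ge c/n$. The robust variance is $\hat B^{-1}\hat S\hat B^{-1}$, and Lemma 3 applies to each diagonal entry of $\hat S$. The estimator is affine in the most heavily weighted $Y_i$, with slope $p_i\hat B^{-1}W_i$. If $w>0$, the proof of (c) therefore shows that the coefficient vector is inconsistent and that its robust Wald statistic diverges.

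By (c) and (d), the statistic and the bootstrap critical value both diverge. Comparing them requires more information about the support near $\{D=0\}$.

**Assumption 3.** The defect $w$ is positive, and:

(a) $P(D\le v)\sim c_0v^\kappa$ as $v\downarrow0$, with $c_0>0$ and $\kappa>2$. The law of $(Z,Y)$ given $D=v$ converges weakly to a law $\nu$ as $v\downarrow0$.

(b) Let $\nu_Z$ be the $Z$ marginal of $\nu$, let $\mathcal E$ be the linear span of its support, and let $k=\dim\mathcal E$. Then $\operatorname{dist}(Z,\mathcal E)\le CD$ almost surely.

(c) The point $z_0$ is interior, relative to $\mathcal E$, to the convex cone generated by the support of $\nu_Z$. Almost surely, it is not in the linear span of $k-1$ independent draws from $\nu_Z$.

Assumption 3 describes contact along a flat face of dimension $k-1$. The case $k=1$ is a corner, and then $\nu_Z$ is the point mass at $z_0$. The assumption does not require $Z$ to have a density.

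Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and put $v_j=\Gamma_j^{1/\kappa}$. Independently, let $(z_j,y_j)$, $j\ge1$, be iid from $\nu$. Write $\Pi=\{(v_j,z_j,y_j)\}_{j\geq1}$, and consider
$$
\text{minimize }\sum_jx_jv_j\quad\text{subject to}\quad x_j\ge0,\quad\sum_jx_jz_j=wz_0. \tag{5.1}
$$
For a solution $x$, define
$$
\vartheta=\mu+\sum_jx_jy_j,\qquad
\sigma^2=\min_b\Big\{E\frac{(Y-\vartheta-b'Z)^2}{D^2}:\ b'z_j=y_j-\vartheta\text{ whenever }x_j>0\Big\}. \tag{5.2}
$$
The expectation is over $(Y,Z)$ only. Define $(\vartheta^*,\sigma^*)$ in the same way after deleting each point of $\Pi$ independently with probability $1/e$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. Almost surely, (5.1) has a unique solution, this solution has exactly $k$ positive entries, and $0<\sigma<\infty$. The $k$ largest implied probabilities converge in distribution to these entries, the others tend to zero uniformly, and*
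$$
(\hat\theta,\sqrt n\,\hat s)\to_d(\vartheta,\sigma).
$$
*Jointly, the law of $(\hat\theta^*,\sqrt n\,\hat s^*)$ under $P^*$ converges in distribution to the law of $(\vartheta^*,\sigma^*)$ given $\Pi$.*

The standard error thus has the usual order $n^{-1/2}$, although the estimator does not converge. Both $T_{MR}$ and $T^*_{MR}$ are on the scale $\sqrt n$.

At a corner, (5.1) gives all of the mass $w$ to the first point. Then $\vartheta=\mu+wy_1$, and $\sigma=\sigma(y_1)$ is a function of $y_1$. For a fixed $\theta_0\in\mathbf R$, put
$$
\mathcal T=\frac{\mu+wy_1-\theta_0}{\sigma(y_1)},\qquad\mathcal T_j=\frac{w(y_j-y_1)}{\sigma(y_j)},
$$
$$
U_{\rm sym}=(e-1)\sum_{j\ge2}e^{-j}\,1\{|\mathcal T_j|\ge|\mathcal T|\},\qquad
U_{\rm eq}=(e-1)\sum_{j\ge2}e^{-j}\,1\{\mathcal T_j/\mathcal T\ge1\}.
$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold with $k=1$, and let $0<\alpha<1/e$.*

*(a) The symmetric and equal-tailed CI's cover $\theta_0$ with limiting probabilities $P(U_{\rm sym}>\alpha)$ and $P(U_{\rm eq}>\alpha/2)$. Both limits are continuous in $\alpha$ and locally constant outside a Cantor set of Lebesgue measure zero.*

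*(b) Let $\alpha=0.05$ and $\rho=P(\mathcal T<0)$. Whatever $\theta_0$ is, the equal-tailed limit is at most*
$$
\tfrac12+\tfrac14\{\rho^4+(1-\rho)^4\}\le\tfrac34 .
$$

*(c) Let $\alpha=0.05$. Suppose $Y=\theta_0+\gamma'Z+u$ with $E(u|Z)=0$, and $u$ has median zero under $\nu$. Then the symmetric limit is at least $3/4$, and the equal-tailed limit is at most $17/32$. If also $1\le|u|\le3/2$, the two limits are exactly $3/4$ and $0$.*

**Remark 3.** The symmetric limit is the same for all $\alpha\in[e^{-3},(e-1)e^{-3}]\approx[0.0498,0.0855]$. A nominal 92% interval and a nominal 95% interval therefore have the same limiting coverage.

## 6 Examples: Where the Threshold Lies

Targets with positive defect are easy to construct. Let $D_0$ be an affine function of $m$ that is nonnegative on the support and vanishes at a point $m^\circ$ of its convex hull. Suppose $E(1/D_0)<\infty$. For $w\in[0,1)$, the target
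$$
t=(1-w)\frac{E(m/D_0)}{E(1/D_0)}+w\,m^\circ \tag{6.1}
$$
is feasible and has defect $w$, with $D$ proportional to $D_0$. This is verified in Appendix A.6, which also proves the next result.

**Proposition 2.** *Let $d\ge2$.*

*(a) If $m$ has a bounded density with bounded support, then every $w\in(0,1)$ is the defect of some feasible target.*

*(b) Suppose the coordinates of $m$ are independent, with symmetric unimodal densities whose support is $[-1,1]$. Then $w>0$ whenever $\sum_j|t_j|>1$. The targets with $w=0$ occupy at most a fraction $1/d!$ of the volume of the feasible targets.*

*(c) If $m$ is uniform on the unit ball, then $w=\max\{0,(d|t|-1)/(d-1)\}$. The corresponding fraction is $d^{-d}$.*

Part (b) includes symmetrically truncated normal variables, after rescaling.

For a numerical illustration, let $m$ be uniform on $[-1,1]^d$ with $d\ge3$, and let $\bar m$ be the average of its coordinates. Let $Y=\theta_0+\gamma'Z+u$, where $u$ is independent of $m$ and has a bounded symmetric density with bounded support. Take $t=(\tau,\dots,\tau)$ with $0<\tau<1$. Formula (6.1) with $D_0=1-\bar m$ gives
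$$
w=\frac{\tau-\tau_d}{1-\tau_d}\quad\text{for }\tau>\tau_d,\qquad\text{where}\quad
\frac1{1-\tau_d}=E\frac1{1-\bar m}=\frac d2\int_0^\infty\Big(\frac{1-e^{-s}}s\Big)^dds .
$$
For $\tau>\tau_d$, all three assumptions hold, with $\kappa=d$ and $k=1$.

When $d=3$, $\tau_3\approx0.151$, and at $\tau=1/2$ one observation receives about 41% of the weight in large samples. When $d=13$, the number of moments in Lee's application, $\tau_{13}\approx0.027$. A shift of 0.05 standard deviations in each mean is then beyond the threshold. For every $\tau>\tau_d$, the nominal 95% intervals behave as follows.

| Interval | Limiting coverage of $\theta_0$ |
|---|---|
| Asymptotic, robust standard error | $0$ |
| Bootstrap, equal-tailed | at most $17/32$ |
| Bootstrap, symmetric | at least $3/4$, with equality for some laws of $u$ |

Squares and cross products of the coordinates may be added to $m$. With the same $D_0$ and targets given by (6.1) with $w>0$, Assumption 3 still holds with $k=1$, so Theorems 2 and 3 apply.

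The number $d$ in Theorem 1 cannot be reduced. Give $m$ a density on the cube proportional to $D_0^2$, where $D_0$ is one minus the first coordinate. Let $m^\circ$ be the center of the facet $\{D_0=0\}$, and take $w>0$ in (6.1). All three assumptions hold with $\kappa=3$ and $k=d$, so exactly $d$ weights have positive limits.

## 7 Conclusion

With bounded data, EL weighting is consistent only up to a threshold of misspecification, and the threshold can be small when several moments are matched. Beyond it, the robust standard error gives no warning. The bootstrap recovers some coverage but does not restore the nominal level in general. The sum of the $d$ largest implied probabilities estimates the defect and is worth reporting. Exponential tilting has no such threshold in this model, since $Ee^{\lambda'Z}$ has a finite minimizer for every feasible target.

Two cases remain open. For curved supports, Theorem 1 applies but the exact bootstrap limit has not been derived here. Models whose overidentifying moments depend on $\theta$, such as Lee's dynamic panel, are not covered. No claim is made about whether the defect is positive in the schooling data.

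## A Appendix: Lemmas and Proofs

Positive constants $C$ and $c$ may change from line to line.

### A.1 Proof of Proposition 1

On $\Lambda$ we have $0\le1-\lambda'Z\le C$. Thus $L$ is upper semicontinuous by Fatou's lemma. It is strongly concave where finite, because $EZZ'$ is positive definite, and $L(0)=0$. Hence it has a unique maximizer $\lambda_0$, $D>0$ almost surely, and
$$
L(\lambda)\le L(\lambda_0)-c|\lambda-\lambda_0|^2\qquad(\lambda\in\Lambda). \tag{A.1}
$$

Put $R_\lambda=(1-\lambda'Z)/D\ge0$. Optimality gives $s^{-1}E\log\{1+s(R_\lambda-1)\}\le0$ for $0<s\le1/2$. The integrand $s^{-1}\log\{\cdot\}$ is at least $-2$, so Fatou's lemma gives $ER_\lambda\le1$. Conversely, if $ER_\lambda\le1$ for all $\lambda\in\Lambda$, then $\lambda_0$ is optimal by Jensen's inequality.

These inequalities say that $w\ge0$ and $-\lambda'E(Z/D)\le w$ on $\Lambda$. By the bipolar theorem this is (3.1). Multiplying the equation in (3.1) by $\lambda_0'$ gives $w\lambda_0'z_0=w$. ∎

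### A.2 Lemmas

The sample and the resample are treated together. Let $N=(N_1,\dots,N_n)$ be either a vector of ones or the vector of bootstrap counts, which is independent of the data. Call $i$ *retained* if $N_i>0$. Sums run over retained indices, and probabilities are unconditional.

In the lemmas, $\hat\lambda$ maximizes $L_n(\lambda)=n^{-1}\sum_iN_i\log(1-\lambda'Z_i)$. Set
$$
\ell_i=1-\hat\lambda'Z_i,\qquad x_i=\frac{N_i}{n\ell_i},\qquad\Omega=\sum_i\frac{N_iZ_iZ_i'}{\ell_i^2},\qquad h_i=\frac{N_iZ_i'\Omega^{-1}Z_i}{\ell_i^2}.
$$
Then $\sum x_iZ_i=0$, $\sum x_i=1$, $0\le h_i\le1$, and $\sum h_i=d$. In particular, at most $d$ leverages exceed $d/(d+1)$. The estimator is $\sum x_iY_i$, and its squared standard error is (3.2) with $x_i^2/N_i$ in place of $p_i^2$. Set $x_i=0$ if $i$ is not retained or $\hat\lambda$ does not exist.

**Lemma 1.** *Under Assumption 1, $\hat\lambda\to_p\lambda_0$. If Assumption 2(b) also holds, there are $a>0$ and events $G_n$, determined by $(N,Z_2,\dots,Z_n)$, with $P(G_n^c)=o(1/n)$ and the following property. On $G_n$, for every value of $Z_1$ in $K$, $\hat\lambda$ exists and $|\hat\lambda-\lambda_0|\le Cn^{-a}$.*

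*Proof.* For the first claim let $\eta\in(0,1/2)$ be fixed. For the second let $\eta=n^{-2a}$ with $2a=1/(3r+3)$. Let $G_n$ be the event that

1. $N_1\le\log n$;
2. the convex hull of the retained $Z_i$ with $i\ge2$ contains $(1-\eta)K$;
3. $|n^{-1}\sum_{i\ge2}N_i\log(1-\lambda'Z_i)-L(\lambda)|\le\eta$ for all $\lambda\in(1-\eta)\Lambda$.

Each condition fails with probability $o(1/n)$. For the first, $P(N_1\ge j)\le1/j!$.

For the second, cover the support by $O(\eta^{-d})$ balls of radius $c\eta$ centered in it. If $c$ is small and each ball contains a retained $Z_i$ with $i\ge2$, comparing support functions gives the inclusion. Except with exponentially small probability, more than $n/2$ observations are retained, and they are iid given $N$. Each ball has positive probability, which is at least $c\eta^r$ under Assumption 2(b). A union bound applies.

For the third, on $(1-\eta)\Lambda$ the logarithms are bounded by $C\log(1/\eta)$ and are $C/\eta$-Lipschitz in $\lambda$. Apply Hoeffding's inequality on a grid of mesh $c\eta^2$, first to the sample and then conditionally to the resample. Under condition 1, the term $i=1$ is $O(\log^2n/n)$.

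On $G_n$, for every $Z_1\in K$ and large $n$, $\hat\lambda$ exists, $(1-\eta)\hat\lambda\in\Lambda$, and $|L_n-L|\le2\eta$ on $(1-\eta)\Lambda$. Put $\tilde\lambda=(1-\eta)^2\hat\lambda$. Concavity and $L_n(0)=L(0)=0$ give
$$
L(\tilde\lambda)+2\eta\ge(1-\eta)^2L_n(\hat\lambda)\ge(1-\eta)^2L_n((1-\eta)\lambda_0)\ge(1-\eta)^3L(\lambda_0)-2\eta .
$$
By (A.1), $|\hat\lambda-\lambda_0|\le C\sqrt\eta$. Both claims follow. ∎

The next lemma is the main step.

**Lemma 2.** *Under Assumptions 1 and 2,*
$$
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}E\sum_ix_i(1-h_i)1\{D_i\le\varepsilon\}=0 .
$$

*Proof.* The law with density $f_0$ is that of $V/S$, where $V\in K$ is random and $S$ is independent of $V$ with density $d\,s^{-d-1}$ on $[1,\infty)$. This is the representation of Olshen and Savage (1970). It follows by writing $f_0$ as a mixture of uniform laws on its star-shaped level sets and using polar coordinates.

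Since $1/D(V/s)=s/\{s-1+D(V)\}$, Assumption 2(a) and Proposition 1 give
$$
E\log\Big(1+\frac1{D(V)}\Big)=E\int_1^2\frac{ds}{s-1+D(V)}\le C\,E(1/D)\le C. \tag{A.2}
$$

Fix $(N,Z_2,\dots,Z_n)$ in $G_n$ with $N_1>0$, and fix $\xi\in K$. Place the first observation at $Z_1=\xi/s$ for $s\in[1,2]$. Put
$$
q(s)=s-\hat\lambda(s)'\xi=s\ell_1 .
$$
The first-order condition is
$$
\frac{N_1\xi}{s-\hat\lambda'\xi}+\sum_{i\ge2}\frac{N_iZ_i}{1-\hat\lambda'Z_i}=0 .
$$
By the implicit function theorem, $\hat\lambda(s)$ is smooth and $\Omega\,d\hat\lambda/ds=N_1\xi/q^2$. Since $\xi/q=Z_1/\ell_1$, it follows that $dq/ds=1-h_1$. Also $nx_1=N_1s/q$. Therefore
$$
nx_1(1-h_1)=N_1s\,\frac{d}{ds}\log q(s),\qquad
\int_1^2nx_1(1-h_1)\,ds\le2N_1\log\frac{q(2)}{q(1)}. \tag{A.3}
$$

Suppose $D(\xi)\le1/2$. By Lemma 1, $q(2)\le C$ and $q(1)\ge D(\xi)-C_1n^{-a}$ for a constant $C_1$. Since $x_1\le1$, also $q(1)\ge1/n$. If $D(\xi)\ge2C_1n^{-a}$, then $q(1)\ge D(\xi)/2$. Otherwise,
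$$
\log\{1/q(1)\}\le\log n\le a^{-1}\log\{2C_1/D(\xi)\}.
$$
In both cases the right side of (A.3) is at most $CN_1\log\{1+1/D(\xi)\}$, with $C$ independent of $n$.

Let $\varepsilon\le1/2$. If $s\geq 1$ and $D(\xi/s)\le\varepsilon$, then $1\ge\lambda_0'\xi\ge s(1-\varepsilon)$. Hence $s\le2$ and $D(\xi)\le\varepsilon$. Exchangeability, Assumption 2(a), and $EN_1=1$ now give
$$
E\sum_ix_i(1-h_i)1\{D_i\le\varepsilon\}\le nP(G_n^c)+C\,E\Big[\log\Big(1+\frac1{D(V)}\Big)1\{D(V)\le\varepsilon\}\Big].
$$
The first term tends to zero with $n$. The second tends to zero with $\varepsilon$, by (A.2) and dominated convergence. ∎

**Lemma 3.** *For any numbers $|u_i|\le M$,*
$$
\min_b\sum_i\frac{x_i^2}{N_i}(u_i-b'Z_i)^2\le4(d+1)M^2\sum_ix_i^2(1-h_i).
$$
*Under Assumptions 1 and 2, $\sum_ix_i^2(1-h_i)\to_p0$.*

*Proof.* Let $H$ be the orthogonal projection on the column space of the matrix with rows $N_i^{-1/2}x_iZ_i'$. Its diagonal entries are the $h_i$. The left side is $\|(I-H)\zeta\|^2$, where $\zeta_i=N_i^{-1/2}x_iu_i$. The $i$th column of $I-H$ has norm $\sqrt{1-h_i}$. With $A=\{i:h_i>d/(d+1)\}$,
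$$
\|(I-H)\zeta\|\le M\sum_{i\in A}x_i\sqrt{1-h_i}+M\Big(\sum_{i\notin A}x_i^2\Big)^{1/2}
\le M(\sqrt d+\sqrt{d+1})\Big(\sum_ix_i^2(1-h_i)\Big)^{1/2}.
$$

For the second claim, use $x_i^2\le x_i$ and Lemma 2 for the indices with $D_i\le\varepsilon$. By Lemma 1, with probability tending to one the other indices contribute at most $4(n\varepsilon)^{-2}\sum N_i^2=O_p(1/n)$. ∎

### A.3 Proof of Theorem 1

(a) Fix $\varepsilon>0$. By Lemma 1, $np_iD_i\to_p1$ uniformly over the indices with $D_i>\varepsilon$. Hence
$$
\sum_{i\notin A_n}\Big|p_i-\frac1{nD_i}\Big|\le o_p(1)+(d+1)\sum_ip_i(1-h_i)1\{D_i\le\varepsilon\}+\frac1n\sum_i\frac{1\{D_i\le\varepsilon\}}{D_i}.
$$
Lemma 2 and $E(1/D)<\infty$ show that the left side is $o_p(1)$. Integrability also gives $\max_i1/(nD_i)\to_p0$. By the law of large numbers,
$$
\sum_{i\notin A_n}p_i\to_p1-w,\qquad\sum_{i\notin A_n}p_iY_i\to_p\mu .
$$
Since $\sum p_i=1$, this proves (a).

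(b) Apply Lemma 3 with $u_i=Y_i-\hat\theta$, which is bounded. The same argument gives $\hat s^*\to_p0$ unconditionally.

(c) If $w=0$, then $\hat\theta\to_p\mu$ by (a). Let $w>0$, and let $i_0$ be the first index with the largest weight. The weights and $i_0$ depend only on the $Z_i$, and $p_{i_0}\ge w/(2d)$ with probability tending to one. On that event, given the $Z_i$ and the other $Y_i$, the estimator has a density bounded by a constant. Therefore
$$
\limsup_n\sup_{\theta_0}P(|\hat\theta-\theta_0|\le\varepsilon)\le C\varepsilon .
$$
This excludes a constant limit. Together with (b), it gives the claim about $T_{MR}$.

(d) If $N_{i_0}=0$, then $\hat\theta^*$ does not depend on $Y_{i_0}$. The argument for (c), applied to $\hat\theta^*-\hat\theta$ and $\hat s^*$, gives $P(N_{i_0}=0,\ |T^*_{MR}|\le M)\to0$. Since $P^*(N_{i_0}=0)=(1-1/n)^n$, we obtain
$$
P^*(|T^*_{MR}|>M)\ge1/e-o_p(1)
$$
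for every $M$. ∎

### A.4 Proof of Theorem 2

*Step 1: the linear program.* The following argument applies both to $\Pi$ and to its thinning. Call $(x,\delta)$ an optimal pair if $x$ is feasible in (5.1), $\delta\in\mathcal E$, and $\delta'z_j\le v_j$ for all $j$, with equality when $x_j>0$.

Any $k+1$ of the $z_j$ satisfy a linear relation. The corresponding $v_j$ have a joint density and are independent of them, so almost surely they do not satisfy it. Thus, simultaneously for all $\delta$, at most $k$ equalities hold. By Assumption 3(c), the points $z_j$ in the support of any feasible $x$ span $\mathcal E$. An optimal pair therefore has exactly $k$ equalities. The corresponding $z_j$ form a basis of $\mathcal E$, and their $x_j$ are positive.

For any feasible $\tilde x$,
$$
\sum\tilde x_jv_j\ge w\delta'z_0=\sum x_jv_j .
$$
Equality forces $\tilde x$ to be supported on that basis, and hence $\tilde x=x$. So an optimal pair, if one exists, is unique and gives the unique solution. Step 4 shows that one exists.

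*Step 2: a coupling.* Label the observations in increasing order of $D_i$, and put $a_n=(c_0n)^{1/\kappa}$. By Assumption 3(a) and the usual limit for extreme order statistics, $(a_nD_j,Z_j,Y_j)_{j\ge1}$ converges to $(v_j,z_j,y_j)_{j\ge1}$ in finite-dimensional distributions. The bootstrap counts converge, independently, to iid Poisson(1) variables. In the limit, each point is thus deleted with probability $1/e$.

Fix $\kappa'\in(2,\kappa)$. For each monomial $\phi$ of degree at most two and each $\beta\in\{1,2,\kappa'\}$, the law of large numbers gives
$$
n^{-1}\sum N_i\phi(Z_i,Y_i)D_i^{-\beta}\to_pE(\phi D^{-\beta}).
$$
Also $\hat\lambda\to_p\lambda_0$. By Skorokhod's representation, we may assume that these countably many convergences hold almost surely, for the sample and for any fixed number of independent resamples. The rest of the argument is pathwise.

The limit with $\beta=\kappa'$ bounds $n^{-1}\sum N_iD_i^{-\beta}1\{D_i\le\varepsilon\}$ by $C\varepsilon^{\kappa'-\beta}$ for $\beta=1,2$. Suppose $I_n$ is a set of indices with $\max_{I_n}D_i\to0$, and $\ell_i\ge cD_i$ for retained $i\notin I_n$. Splitting the sum at $D_i=\varepsilon$ then gives
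$$
n^{-1}\sum_{i\notin I_n}N_i\phi(Z_i,Y_i)\ell_i^{-\beta}\to E(\phi D^{-\beta}),\qquad\beta=1,2. \tag{A.4}
$$

*Step 3: the multiplier.* Let $\delta_n$ be the orthogonal projection of $\hat\lambda-\lambda_0$ on $\mathcal E$. By Assumption 3(b), uniformly in $i$,
$$
\ell_i=(1+o(1))D_i-\delta_n'Z_i. \tag{A.5}
$$
Let $R=\max_K|z|$, and let $I_n$ consist of the retained $i$ with $D_i\le4R|\delta_n|$. Outside $I_n$ we have $\ell_i\ge D_i/2$ for large $n$. By (A.4), (3.1), and $\sum x_iZ_i=0$,
$$
\sum_{i\in I_n}x_iZ_i\to wz_0. \tag{A.6}
$$
In particular, $\delta_n\ne0$ for large $n$. By (A.5),
$$
-\delta_n'\sum_{I_n}x_iZ_i\le\sum_{I_n}x_i\ell_i=\frac1n\sum_{I_n}N_i\le\frac{(4R|\delta_n|)^2}n\sum_i\frac{N_i}{D_i^2}=O(|\delta_n|^2).
$$
Every limit point $\omega$ of $\delta_n/|\delta_n|$ therefore satisfies $\omega'z_0\ge0$.

Suppose $a_n|\delta_n|\to\infty$ along a subsequence, and let $\omega$ be a limit point along it. Then $\ell_j>0$ and (A.5) give $\omega'z_j\le0$ for every retained $j$. These points are dense in the support of $\nu_Z$, so Assumption 3(c) implies $\omega'z_0<0$. This is a contradiction. Hence $a_n\delta_n$ is bounded.

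*Step 4: the weights.* Since $v_j\to\infty$, the sets $I_n$ lie in a fixed finite set for large $n$. Take a subsequence along which $a_n\delta_n\to\delta$ and the weights on that finite set converge. For each retained $j$,
$$
a_n\ell_j\to v_j-\delta'z_j\ge0 .
$$
If this limit is positive, then $x_j=O(a_n/n)\to0$. By (A.6), the limiting weights and $\delta$ form an optimal pair. By Step 1, the whole sequence converges.

Let $J$ be the set of the $k$ indices with positive limiting weight. We have shown that $\ell_i\ge cD_i$ for all retained $i\notin J$. In the sample, these indices have $p_i=O(a_n/n)$ uniformly. Applying (A.4) with $I_n=J$ shows that the estimator converges to $\vartheta$, or to $\vartheta^*$ in a resample.

*Step 5: the standard error.* We have
$$
n\hat s^2=\min_b\Big\{\frac1n\sum_{i\notin J}\frac{N_i}{\ell_i^2}(Y_i-\hat\theta-b'Z_i)^2+\sum_{j\in J}\frac{nx_j^2}{N_j}(Y_j-\hat\theta-b'Z_j)^2\Big\},
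$$
and likewise for a resample. By (A.4), the coefficients of the first quadratic converge to those of the objective in (5.2), whose quadratic part is positive definite.

The $z_j$, $j\in J$, are linearly independent. There are therefore vectors $b_n$ that make the second sum zero and converge to the minimizer in (5.2). Thus $\limsup n\hat s^2\le\sigma^2$.

It follows that the actual minimizers are bounded. Since $nx_j^2/N_j\to\infty$, their limit points satisfy the constraints in (5.2), which gives the reverse inequality. Finally, $\sigma>0$ because $Y$ is not an affine function of $Z$.

We have proved joint convergence for the sample and any fixed number of independent resamples. This gives convergence of all mixed moments of $P^*$-expectations of bounded continuous functions, and hence the stated convergence of conditional laws. ∎

### A.5 Proof of Theorem 3

(a) The first point to survive thinning has index $j$ with probability $(e-1)e^{-j}$. Thus $T_{MR}/\sqrt n$ converges to $\mathcal T$, and the limiting conditional law of $T^*_{MR}/\sqrt n$ gives this probability to $\mathcal T_j$. Here $\mathcal T_1=0$.

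The $y_j$ have a bounded density, being drawn from a weak limit of laws with uniformly bounded densities. So $\mathcal T\ne0$ almost surely. The function $\sigma^2(y)$ is a positive polynomial of degree at most two. The equation
$$
w^2(y-y_1)^2=\mathcal T^2\sigma^2(y)
$$
fails at $y=y_1$, so it has finitely many roots. Hence $|\mathcal T_j|\ne|\mathcal T|$ for all $j$ almost surely.

By Theorem 2, $P^*(|T^*_{MR}|\ge|T_{MR}|)\to_dU_{\rm sym}$. The symmetric CI covers exactly when this bootstrap probability exceeds $\alpha$. For the equal-tailed CI, the bootstrap probability beyond $T_{MR}$, on the side away from zero, converges to $U_{\rm eq}$. The probability on the other side is at least $1-1/e$ in the limit, so that endpoint does not bind.

Both $U_{\rm sym}$ and $U_{\rm eq}$ take values in
$$
\mathcal C=\Big\{(e-1)\sum_{j\ge2}b_je^{-j}:b_j\in\{0,1\}\Big\}\subset[0,1/e].
$$
Since $e>2$, this is a Cantor set of measure zero, and each of its points has a unique digit sequence. Given $y_1$, the digits are iid Bernoulli variables. So neither law has an atom in $(0,1/e)$, and (a) follows.

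(b) A point of $\mathcal C$ with $b_2=\dots=b_l=0$ is at most $e^{-l}$. Every other point is at least $(e-1)e^{-l}$. Now
$$
e^{-3}<0.05<(e-1)e^{-3},\qquad e^{-4}<0.025<(e-1)e^{-4}.
$$
Put $\pi_{\rm sym}=P(|\mathcal T_2|\ge|\mathcal T|\mid y_1)$ and $\pi_{\rm eq}=P(\mathcal T_2/\mathcal T\ge1\mid y_1)$. At $\alpha=0.05$ the two limits are
$$
1-E(1-\pi_{\rm sym})^2\qquad\text{and}\qquad1-E(1-\pi_{\rm eq})^3. \tag{A.7}
$$

Let $F$ be the distribution function of $y_1$. If $\mathcal T<0$, then $\mathcal T_2/\mathcal T\ge1$ requires $y_2<y_1$, so $\pi_{\rm eq}\le F(y_1)$. Similarly, $\pi_{\rm eq}\le1-F(y_1)$ if $\mathcal T>0$. The variable $F(y_1)$ is uniform, and almost surely $\mathcal T<0$ if and only if $F(y_1)<\rho$. Thus
$$
E(1-\pi_{\rm eq})^3\ge\int_0^\rho(1-s)^3ds+\int_\rho^1s^3ds=\frac{2-\rho^4-(1-\rho)^4}4 .
$$

(c) Put $u_j=y_j-\theta_0-\gamma'z_0$. By (3.1), $\mu+wy_j=\theta_0+wu_j$. Hence $\rho=1/2$, and (b) gives $17/32$.

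Substitute $b=\gamma+\tilde b$ in (5.2). The constraint becomes $\tilde b'z_0=(1-w)u_j$, and the objective becomes
$$
E(u^2/D^2)+E\{(wu_j+\tilde b'Z)^2/D^2\}.
$$
By homogeneity, $\sigma^2(y_j)=A+Bu_j^2$ for constants $A>0$ and $B\ge0$. Both $\sigma(y_j)$ and $|u_j|/\sigma(y_j)$ are therefore nondecreasing in $|u_j|$.

If $u_1$ and $u_2$ have opposite signs, then
$$
|\mathcal T_2|=\frac{w(|u_1|+|u_2|)}{\sigma(y_2)}\ge\frac{w|u_1|}{\sigma(y_1)}=|\mathcal T| .
$$
The inequality uses the first monotonicity when $|u_2|\le|u_1|$ and the second otherwise. So $\pi_{\rm sym}\ge1/2$, and (A.7) gives the bound $3/4$.

Finally, suppose $1\le|u|\le3/2$, and let $u_1$ and $u_2$ have the same sign. Then $|u_2-u_1|\le1/2$ and $\sigma(y_1)/\sigma(y_2)\le3/2$, so $|\mathcal T_2|<|\mathcal T|$. When the signs differ, $\mathcal T_2/\mathcal T<0$. Hence $\pi_{\rm sym}=1/2$ and $\pi_{\rm eq}=0$. ∎

### A.6 Proof of (6.1) and Proposition 2

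The ratio in (6.1) is the mean of a law equivalent to that of $m$. It is interior to the convex hull of the support, and so is $t$. We have $D_0(t)=(1-w)/E(1/D_0)$. Thus $D=D_0(m)/D_0(t)$ has the form $1-\lambda'Z$ with $\lambda\in\Lambda$, and $E(1/D)=1-w$. Condition (3.1) holds with $z_0=m^\circ-t$.

(a) Let $m^\circ$ be a support point of maximal norm $R$, and put $D_0=1-m'm^\circ/R^2$. The support lies in the ball of radius $R$, so $P(D_0\le v)\le Cv^{(d+1)/2}$. Since $d\ge2$, $E(1/D_0)<\infty$, and (6.1) applies.

(b) In this part $m_j$ denotes the $j$th coordinate and $f_j$ its density. Suppose $w=0$, so that $t=E(m/D)$ and $E(1/D)=1$. After changing signs of coordinates,
$$
D=b_0+\sum_jb_j(1-m_j),\qquad b_0,\dots,b_d\ge0 .
$$
Symmetry and unimodality give
$$
0\le\int_x^1yf_j(y)\,dy=\int_{|x|}^1yf_j(y)\,dy\le f_j(x)\frac{1-x^2}2\le f_j(x)(1-x).
$$
For increasing $\phi$, Tonelli's theorem gives
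$$
E[m_j\phi(m_j)]=\int_{-1}^1\phi'(x)\int_x^1yf_j(y)\,dy\,dx .
$$
Apply this to $1/D$ with the other coordinates fixed. It yields $0\le t_j\le E\{b_j(1-m_j)/D^2\}$. Summing over $j$ gives $\sum|t_j|\le E(1/D)=1$. The set of such $t$ has volume $2^d/d!$, and the cube has volume $2^d$.

(c) Let $m^\circ$ be a unit vector and $D_0=1-m'm^\circ$. Then $D_0/2$ has the Beta$(\frac{d+1}2,\frac{d+1}2)$ law, so $E(1/D_0)=d/(d-1)$. By symmetry, the ratio in (6.1) equals $m^\circ/d$. This gives the formula for $|t|\ge1/d$.

For $s\in[0,1]$, the mean of $m$ under weights proportional to $1/(1-s\,m'm^\circ)$ is a multiple of $m^\circ$ that moves continuously from $0$ to $m^\circ/d$. Every target with $|t|<1/d$ therefore satisfies (3.1) with $w=0$. ∎
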